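# Geometric descriptions of lopsided convergence: a construction and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether lopsided convergence of finite-valued bivariate functions on $\mathbb R^n\times\mathbb R^m$ is, like epi-convergence, the convergence of associated finite-dimensional sets. Without tightness it is not: a lop-continuous map from this class to a metric space takes the same value at all lop-limits. With ancillary tightness it is: for limits whose sections are closed and bounded below, we construct a suitable hypograph, using one integral. Our main result shows that infima, suprema and algebraic, or even o-minimal, operations cannot replace the integral if the set is to depend monotonically on the function. This already holds for continuous Ky Fan functions on a fixed compact domain. For semialgebraic constructions in $\mathbb R^N$ that are monotone and lop-continuous, with a fixed number of quantifiers and function evaluations and polynomial size, the error left in the perturbed maxinf values is at least $N^{-2/m}$, up to logarithmic factors. The exponent is attained.

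**Keywords** Lopsided convergence · Set convergence · Maxinf-points · Ky Fan functions · O-minimal structures

**Mathematics Subject Classification** 49J45 · 49J35 · 90C31 · 03C64

## 1 Bivariate functions and set convergence

Functions epi-converge when their epigraphs converge, and much of the approximation theory for minimization problems rests on this description. For a bivariate function $F:C\times D\to\mathbb R$, the quantities of interest are the value
$$\operatorname{val}F=\sup_{x\in C}\inf_{y\in D}F(x,y)$$
and the *maxinf-points*, at which the supremum is attained. Their stability is governed by lopsided convergence, introduced by Attouch and Wets [2] and recast for finite-valued functions by Jofré and Wets [11]. It is defined by conditions on sequences. Jofré and Wets point out that no evident geometric object is available to take the role of the epigraph [11, Sect. 3]. They prove a one-way statement: under ancillary tightness, the hypographs of the inf-projections converge [11, Theorem 3].

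We study how far this can be improved. Is there a rule $F\mapsto\Gamma(F)\subset\mathbb R^N$ such that $F^\nu$ lop-converges to $F$ *exactly* when $\Gamma(F^\nu)\to\Gamma(F)$?

For the related epi/hypo-convergence of closed convex–concave functions, partial conjugation supplies such a set [1]. The later work on lopsided convergence treats applications [12], metric spaces [14] and non-product domains [15]. Closest to our question is the lop-distance of Royset and Wets [15]. It compares marginal functions, so it does not distinguish bivariate functions with the same marginal. Recent sufficient conditions for the convergence of marginal functions appear in [7]. We know of no earlier exact description by one finite-dimensional set, and of no obstruction to one.

The answer has three parts. For plain lopsided convergence on the full class of [11], no such rule exists (Sect. 2). For ancillary-tight convergence, we give two exact rules (Sect. 3). The first preserves order and uses an integral. The second uses only infima, suprema and algebraic operations, and gives up order. The main theorem (Sect. 4) says that no rule has the advantages of both, as the hypograph of a univariate function does. In the semialgebraic case it also bounds from below the dimension needed for an approximate description.

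The lower bound uses the translation of first-order formulas into circuits of bounded depth, in the tradition of [9]. Inexpressibility results over the real field, for finite sets, were developed for constraint databases [5]. The exponent $2/m$ comes from the approximation of convex bodies [6,8].

## 2 Lopsided convergence

Throughout, $n,m\ge1$, logarithms are to base 2, and sets converge in the sense of Painlevé–Kuratowski. Let *fv*-biv be the class of functions $F:C\times D\to\mathbb R$ with $\emptyset\ne C\subset\mathbb R^n$ and $\emptyset\ne D\subset\mathbb R^m$.

**Definition 1** (lop-convergence [11]) The functions $F^\nu:C^\nu\times D^\nu\to\mathbb R$ *lop-converge* to $F:C\times D\to\mathbb R$ if the following hold.

- (a) Given $C^\nu\ni x^\nu\to x\in C$ and $y\in D$, some $D^\nu\ni y^\nu\to y$ satisfy $\limsup F^\nu(x^\nu,y^\nu)\le F(x,y)$.
- (a$^\infty$) Given $C^\nu\ni x^\nu\to x\notin C$ and $y\in D$, some $D^\nu\ni y^\nu\to y$ satisfy $F^\nu(x^\nu,y^\nu)\to-\infty$.
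- (b) Each $x\in C$ is the limit of points $x^\nu\in C^\nu$ such that, whenever $D^\nu\ni y^\nu\to y$, one has $\liminf F^\nu(x^\nu,y^\nu)\ge F(x,y)$ if $y\in D$, and $F^\nu(x^\nu,y^\nu)\to\infty$ otherwise.

As usual, conditions imposed on all sequences are also imposed along subsequences of indices. The convergence is *ancillary-tight* if the sequence in (b) can be chosen so that, for each $\varepsilon>0$, some compact set $B_\varepsilon$ satisfies
$$\inf_{D^\nu\cap B_\varepsilon}F^\nu(x^\nu,\cdot)\le\inf_{D^\nu}F^\nu(x^\nu,\cdot)+\varepsilon\quad\text{for all large }\nu .$$

**Theorem 1** (no invariants without tightness) *Let $\varphi$ map fv-biv to a metric space, and suppose that $\varphi(F^\nu)\to\varphi(F)$ whenever $F^\nu$ lop-converges to $F$. Then $\varphi$ takes the same value at all functions that are lop-limits.*

*Proof* Fix unit vectors $e\in\mathbb R^n$ and $e'\in\mathbb R^m$, and let $Z^k$ be the zero function on $\{ke\}\times\{ke'\}$. Suppose that $F^k$ lop-converges to $F$. Let $C_k$ and $D_k$ consist of the points of $C^k$ and $D^k$ of norm at most $k-1$. By (a) and (b), they are nonempty for large $k$. Define
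$$F^{k,j}=\begin{cases}F^k&\text{on }C_k\times D_k,\\ -j&\text{on }C_k\times\{ke'\},\\ j&\text{on }\{ke\}\times D_k,\\ 0&\text{at }(ke,ke').\end{cases}$$
For fixed $k$, these functions lop-converge to $Z^k$ as $j\to\infty$: take $y^j=ke'$ in (a) and (a$^\infty$), and $x^j=ke$ in (b). Choose $j(k)$ so that $\varphi(F^{k,j(k)})$ is within $1/k$ of $\varphi(Z^k)$.

As $k\to\infty$, a convergent sequence eventually has norm at most $k-1$. It is therefore unaffected by the truncation and by the added points, and $F^{k,j(k)}$ lop-converges to $F$. Hence $\varphi(F)=\lim_k\varphi(Z^k)$, which does not depend on $F$. □

Apply this to $\varphi(F)=\min\{1,\operatorname{dist}(z,\Gamma(F))\}$ for each $z\in\mathbb R^N$. It shows that a rule turning all lop-convergent sequences into convergent sequences of sets gives every limit the same set.

From now on we consider ancillary-tight convergence. For $x\in\mathbb R^n$ and $w\in\mathbb R^{m+1}$, put
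$$E(x)=\begin{cases}\operatorname{epi}F(x,\cdot),&x\in C,\\ D\times\mathbb R,&x\notin C,\end{cases}\qquad d(x,w)=\operatorname{dist}(w,E(x)),$$
and $g(x)=\inf\{\alpha\mid(y,\alpha)\in E(x)\}$. Thus $g$ is the inf-projection, extended by $-\infty$ outside $C$. The same objects for $F^\nu$ carry a superscript $\nu$. Call $F$ *admissible* if $E(x)$ is closed and $g(x)$ is finite for every $x\in C$.

**Lemma 1** (distance form) *Every ancillary-tight lop-limit is admissible. If $F$ is admissible, then $F^\nu$ lop-converges ancillary-tightly to $F$ if and only if*

- (A) *$\limsup d^\nu(x^\nu,w)\le d(x,w)$ for all $w$ and all $x^\nu\to x$ in $\mathbb R^n$;*
- (B) *each $x\in C$ is the limit of points $x^\nu$ with $g^\nu(x^\nu)\to g(x)$ and $d^\nu(x^\nu,\cdot)\to d(x,\cdot)$ pointwise.*

*Moreover,* (A) *implies $\limsup g^\nu(x^\nu)\le g(x)$ whenever $x^\nu\to x$.*

*Proof* By the description of set limits through distance functions [13, Corollary 4.7], (A) means that
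$$E(x)\subset\liminf E^\nu(x^\nu)\quad\text{whenever }x^\nu\to x.\tag{1}$$
This gives the last assertion.

For $x^\nu\in C^\nu$, inclusion (1) is (a) when $x\in C$. By a diagonal argument, it is (a$^\infty$) when $x\notin C$. Along indices with $x^\nu\notin C^\nu$, it follows from $D\subset\liminf D^\nu$, which is a consequence of (a) and (b). The requirement in (b) says that $\limsup E^\nu(x^\nu)\subset E(x)$.

So lop-convergence amounts to (A) together with the existence, for each $x\in C$, of $C^\nu\ni x^\nu\to x$ with $E^\nu(x^\nu)\to E(x)$. In particular, $E(x)$ is closed.

For such a sequence, the functions $F^\nu(x^\nu,\cdot)$ epi-converge to a proper function. They are therefore eventually bounded below, uniformly in $\nu$, on each compact set. If the sequence is tight, then $g^\nu(x^\nu)$ is eventually bounded below, and so $g(x)$ is finite. When $g(x)$ is finite, tightness is equivalent to $g^\nu(x^\nu)\to g(x)$ [11, Theorem 2(a)]. Finally, the sequence in (B) eventually lies in $C^\nu$, because $g^\nu=-\infty$ elsewhere. □

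## 3 A hypograph for ancillary-tight convergence

Condition (B) asks for one sequence that serves all $w$ at once. Given the inequality (A), a single average is enough to detect such a sequence. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m+1}$. For $\zeta=(x,x',y,\alpha,\beta)\in\mathbb R^{2n+m+2}$, set
$$h(x)=g(x)+\int d(x,w)\,\gamma(dw),\qquad \mu(\zeta)=\max\{d(x,(y,\alpha)),\,d(x',(y,\beta))\},$$
$$H(F)=\{(\zeta,r,t)\mid r\le h(x),\ t\le\mu(\zeta)\}\subset\mathbb R^{2n+m+4}.$$
After the substitution $r'=r-t$, this is the hypograph of $\min\{h(x)-r',\mu(\zeta)\}$. If $F\le G$ on a common domain, then $H(F)\subset H(G)$.

The second point $x'$ is there to detect (a$^\infty$). We shall use that
$$\lim_{\alpha\to\infty}d(x,(y,\alpha))=\operatorname{dist}(y,D)\le d(x',(y,\beta)),\tag{2}$$
with equality on the right when $x'\notin C$.

**Theorem 2** (geometric characterization) *Let $F^\nu,F\in$ fv-biv, with $F$ admissible. Then $F^\nu$ lop-converges ancillary-tightly to $F$ if and only if $H(F^\nu)\to H(F)$.*

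*Proof* Assume (A) and (B). If $x^\nu\to x$, then (A) gives a bound $d^\nu(x^\nu,w)\le c+|w|$. Fatou's lemma and Lemma 1 yield $\limsup h^\nu(x^\nu)\le h(x)$. Since distance functions are 1-Lipschitz, also $\limsup\mu^\nu(\zeta^\nu)\le\mu(\zeta)$ when $\zeta^\nu\to\zeta$. Thus $\limsup H(F^\nu)\subset H(F)$.

Let $(\zeta,r,t)\in H(F)$, so that $x\in C$. Take $x^\nu$ from (B). Then $h^\nu(x^\nu)\to h(x)$ by dominated convergence. If $x'\in C$, take $x'^\nu$ from (B) as well. Otherwise take $x'^\nu=x'$, and note that $\mu(\zeta)=d(x,(y,\alpha))$ by (2). In both cases $\zeta^\nu=(x^\nu,x'^\nu,y,\alpha,\beta)$ satisfies $\liminf\mu^\nu(\zeta^\nu)\ge\mu(\zeta)$. Hence $(\zeta,r,t)\in\liminf H(F^\nu)$.

Conversely, suppose that $H(F^\nu)\to H(F)$, and fix $x\in C$. Approximating a point of $H(F)$ with first component $x$ and with $r=h(x)$ gives $x^\nu\to x$ such that
$$\liminf h^\nu(x^\nu)\ge h(x).\tag{3}$$
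Let $x'^\nu\to x'$ be arbitrary, and let $t<\limsup d^\nu(x'^\nu,(y,\beta))$. For every $\alpha$, the point $(x^\nu,x'^\nu,y,\alpha,\beta,h(x)-1,t)$ lies in $H(F^\nu)$ infinitely often. Therefore $t\le\mu(x,x',y,\alpha,\beta)$. Letting $\alpha\to\infty$ and using (2), we obtain $t\le d(x',(y,\beta))$. This proves (A).

Each of the two summands of $h^\nu(x^\nu)$ now has upper limit at most the corresponding summand of $h(x)$. By (3), both converge to those summands. So $g^\nu(x^\nu)\to g(x)$, and $u^\nu=d(x,\cdot)-d^\nu(x^\nu,\cdot)$ satisfies $\int u^\nu d\gamma\to0$.

By (A) and dominated convergence, the negative part of $u^\nu$ tends to zero in $L^1(\gamma)$. Hence so does $u^\nu$. The $u^\nu$ are 2-Lipschitz and $\gamma$ gives positive mass to every ball, so $u^\nu\to0$ pointwise. This is (B). □

The integral can be avoided by comparing sections of $F$ with one another. Put $\delta(x,w)=\min\{1,d(x,w)\}/(1+|w|)$ and, for $\lambda\ge1$,
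$$R(x,\lambda)=\sup_{\xi,w}\,\big[\delta(\xi,w)-\delta(x,w)-\lambda|\xi-x|\big]\in[0,1].$$
This measures the regret of choosing $x$ instead of a nearby point. Define
$$J(F)=\{(\zeta,r,t,\lambda,\omega)\mid r\le g(x),\ t\le\mu(\zeta),\ \lambda\ge1,\ \omega\ge R(x,\lambda)\}.$$

**Proposition 1** (characterization without an integral) *Theorem 2 holds with $J$ in place of $H$.*

*Proof* The functions $\delta(x,\cdot)$ are 2-Lipschitz. Moreover,

(∗) a term in the supremum defining $R$ can exceed $\varepsilon>0$ only if $|\xi-x|\le1/\lambda$ and $|w|\le1/\varepsilon$.

Assume (A) and (B). The constraints on $r$ and $t$ are handled as in Theorem 2, and only limits with $x\in C$ occur. By (2), points $\xi\notin C$ contribute nonpositive terms to $R(x,\lambda)$ and can be omitted. Apply (B) at each $\xi\in C$ and (A) at $x$. This gives
$$\liminf R^\nu(x^\nu,\lambda^\nu)\ge R(x,\lambda)\quad\text{whenever }(x^\nu,\lambda^\nu)\to(x,\lambda).$$
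If $x^\nu$ comes from (B), use (∗) to extract cluster points of near-maximizers $(\xi^\nu,w^\nu)$. Condition (A) then gives $\limsup R^\nu(x^\nu,\lambda)\le R(x,\lambda)$. Hence $J(F^\nu)\to J(F)$.

Conversely, suppose that $J(F^\nu)\to J(F)$. Condition (A) follows as before, with $g$ in place of $h$ and $\lambda=\omega=1$. Since $J(F)$ is a limit, it is closed, so (A) also holds for the constant sequence $F$. Thus $\delta$ is upper semicontinuous, and (∗) gives $R(x,\lambda)\to0$ as $\lambda\to\infty$.

Fix $x\in C$. For each integer $j\ge1$, the inclusion $J(F)\subset\liminf J(F^\nu)$ provides $x_j^\nu\to x$ and $\lambda_j^\nu\to j$ with
$$\liminf_\nu g^\nu(x_j^\nu)\ge g(x),\qquad \limsup_\nu R^\nu(x_j^\nu,\lambda_j^\nu)\le R(x,j).$$
Given $w=(y,\alpha)$, use the same inclusion with $\zeta=(x,x,y,\alpha,\alpha)$ and $t=d(x,w)$. Choosing the point that attains the maximum in $\mu^\nu$, we get $\xi^\nu\to x$ with $\liminf\delta^\nu(\xi^\nu,w)\ge\delta(x,w)$. The definition of $R^\nu$ now yields
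$$\liminf_\nu\delta^\nu(x_j^\nu,w)\ge\delta(x,w)-R(x,j).$$
Diagonalize over $j$ and a countable dense set of $w$. We obtain $x^\nu\to x$ with $\liminf g^\nu(x^\nu)\ge g(x)$ and $\liminf\delta^\nu(x^\nu,w)\ge\delta(x,w)$ for all $w$. Since $E(x)$ is closed, the latter implies $\limsup E^\nu(x^\nu)\subset E(x)$. Together with (A), this gives (B). □

## 4 Ky Fan functions: the lower bound

Let $C=[0,1]^n$, and let $D$ be the closed unit ball of $\mathbb R^m$. Let $\mathcal K$ consist of the continuous functions on $C\times D$ that are convex and 1-Lipschitz in $y$. They are admissible, and they are Ky Fan functions in the sense of [11, Definition 7].

In $\mathcal K$ tightness is automatic, and lop-convergence reduces to two conditions:

- (a′) $\limsup F^\nu(x^\nu,y)\le F(x,y)$ for all $y\in D$ and all $x^\nu\to x$ in $C$;
- (b′) each $x\in C$ is the limit of points $x^\nu\in C$ with $F^\nu(x^\nu,\cdot)\to F(x,\cdot)$ uniformly.

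For every continuous $p$ on $C\times D$, condition (a′) and compactness give $\limsup\operatorname{val}(F^\nu+p)\le\operatorname{val}(F+p)$. With (b′), these values converge. We measure the failure of a rule $\Gamma$ by the error it allows in them.

**Definition 2** (objects) An *object* assigns to each $F\in\mathcal K$ a set $\Gamma(F)\subset\mathbb R^N$. It is *continuous* if lop-convergence of $F^\nu$ to $F$ in $\mathcal K$ implies $\Gamma(F^\nu)\to\Gamma(F)$. It is *monotone* if it either preserves or reverses order, with sets ordered by inclusion. It is *tame* if
$$\Gamma(F)=\{z\mid Q_1u_1\cdots Q_qu_q\ \Psi_F(z,u)\},$$
where each $Q_i$ is $\exists$ or $\forall$, the $u_i$ are real, and $\Psi_F$ is a fixed Boolean combination of

- at most $q$ *evaluations* $(\xi,\eta,\tau)\in\operatorname{gph}F$, where $(\xi,\eta,\tau)$ is a list of coordinates of $(z,u)$;
- finitely many conditions on $(z,u)$ that are definable in one o-minimal expansion of the real field.

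It is *semialgebraic of format $(N,q,s)$* if the latter conditions are sign conditions on at most $s$ real polynomials of degree at most $s$.

Any finite description by quantifiers and algebraic operations can be put in this form. The hypographs of inf-projections, partial conjugates, Moreau envelopes and their finite compositions are semialgebraic and monotone. The object $J$ is semialgebraic.

We use two known results. In the first, a *cylindrical tree* over a set in $\mathbb R^N$ is a tree of depth $q$ with that set as its root. A node at level $j$ is a subset $X$ of $\mathbb R^{N+j}$. If $j<q$, its children partition $X\times\mathbb R$, and each child projects onto $X$.

**(F1) Cell decomposition.** Given at most $M$ polynomials in $(z,u)$ of degree at most $M$, where $M\ge2$, one can partition $\mathbb R^N$ into at most $M^{cN}$ base cells. Each base cell carries a cylindrical tree with at most $M^c$ nodes, and all the polynomials have constant sign on each leaf. Here $c$ depends only on $q$.

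This is cylindrical elimination of $u_q,\dots,u_1$ [4, Sects. 5.1 and 11.1]. It leaves $M^{O_q(1)}$ polynomials in $z$ of degree $M^{O_q(1)}$. The base cells are the connected components of their sign conditions, which are counted in [4, Chap. 7]; see also [3, (1.2)].

For $M$ sets drawn from finitely many fixed definable families, the same conclusion holds with membership in place of sign, and with $c$ depending on the families [3, Theorem 2.5 and Lemma 3.1]. Those results are stated for closed sets, which suffices because every definable set is a Boolean combination of closed definable sets.

**(F2) Circuits of bounded depth** [10, Theorem 1.2]. Consider a circuit on $\{0,1\}^K$ made of AND and OR gates of arbitrary fan-in, with negations only on the inputs. Suppose it has depth at most $\Delta$ and at most $G$ gates, where $G\ge K\ge2$. Then the cube can be partitioned into at most
$$G^c\,2^{\,K-K/(c\log^{\Delta-1}G)}$$
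subcubes on each of which the output is constant. Here $c$ depends only on $\Delta$. The layered form assumed in [10] is obtained by merging and padding gates.

We test objects on the following family. For $a\in D$ and a finite set $S\subset D\setminus\{0\}$, put
$$P_a(x,y)=\tfrac12|y|^2-\tfrac12(1-x_1)|y-a|^2,$$
$$F_S(x,y)=\max_{a\in S\cup\{0\}}P_a(x,y)=\tfrac12|y|^2-\tfrac12(1-x_1)\operatorname{dist}(y,S\cup\{0\})^2.\tag{4}$$
The function $P_a(x,\cdot)$ is convex, with gradient $x_1y+(1-x_1)a\in D$. Hence $F_S\in\mathcal K$, and $F_S$ increases with $S$.

Say that $z$ *isolates* $S$ if, for every $a\in S$, exactly one of $\Gamma(F_S)$ and $\Gamma(F_{S\setminus\{a\}})$ contains $z$. The empty set is isolated by every $z$.

**Lemma 2** (few sets are isolated) *Let $A\subset D\setminus\{0\}$ have $K\ge2$ points. If $\Gamma$ is semialgebraic of format $(N,q,s)$, the proportion of subsets of $A$ that are isolated by some $z$ is at most*
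$$2^{\,cNL-K/(cL^{q+3})},\qquad L=\log(2Ks),\tag{5}$$
*where $c=c(q,n,m)$. If $\Gamma$ is tame, the same holds with $L=\log(2K)$ and with $c$ depending on $\Gamma$ but not on $A$.*

*Proof* Apply (F1) to the fixed conditions in $\Psi$ and, for each evaluation, to the polynomials
$$\xi_i,\quad 1-\xi_i,\quad 1-|\eta|^2,\quad P_a(\xi,\eta)-\tau\qquad(i\le n,\ a\in A\cup\{0\}).$$
We get $2^{O(NL)}$ base cells, with trees of $2^{O(L)}$ nodes.

Represent $S\subset A$ by its indicator $\sigma\in\{0,1\}^A$, and put $\sigma_0=1$. On a given leaf, an evaluation of $F_S$ is false if $(\xi,\eta)\notin C\times D$. Otherwise its truth value is
$$\Big(\bigwedge_{a:\,P_a(\xi,\eta)>\tau}\neg\sigma_a\Big)\wedge\Big(\bigvee_{a:\,P_a(\xi,\eta)=\tau}\sigma_a\Big),$$
and the index sets depend only on the leaf. This expression and its negation have depth two. Writing $\Psi$ in disjunctive normal form in its at most $q$ evaluations gives, on each leaf, a circuit in $\sigma$ of depth four with $O_q(1)$ gates.

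Now move up the tree. Replace an existential quantifier by an OR over the children, and a universal quantifier by an AND. This is valid at every point of a node, because the children partition its cylinder and each projects onto it. Thus the truth value of $z\in\Gamma(F_S)$, as a function of $\sigma$, is the same for all $z$ in a base cell. It is computed by a circuit of depth $q+4$ with $2^{O(L)}$ gates.

Take the partition of the cube given by (F2) for this circuit. If a point of the base cell isolates $S$, then no coordinate $a\in S$ is free in the subcube containing $\sigma$. So $\sigma$ is the least element of that subcube, and each subcube accounts for at most one such $S$. Summing over the base cells gives (5). □

**Theorem 3** (monotone tame objects fail) *Let $\Gamma_1,\dots,\Gamma_l$ be continuous, monotone and tame. There exist $F^\nu,F\in\mathcal K$, a continuous function $p$ and $\varepsilon>0$ such that $\Gamma_i(F^\nu)\to\Gamma_i(F)$ for every $i$, and yet, for every $\nu$:*

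1. *$\operatorname{val}(F^\nu+p)=\operatorname{val}(F+p)-\varepsilon$;*
2. *the maxinf-points of $F^\nu+p$ form the face $\{x_1=1\}$ of $C$, and those of $F+p$ form the face $\{x_1=0\}$.*

*If $l=1$ and $\Gamma_1$ is semialgebraic of format $(N,q,s)$, one can take*
$$\varepsilon\ \ge\ c\,\big(N\log^{q+4}(2Ns)\big)^{-2/m},\qquad c=c(q,n,m)>0.\tag{6}$$
*In particular, no finite list of monotone tame objects characterizes lop-convergence in $\mathcal K$.*

*Proof* Choose $K\ge2$ so large that the bounds (5) for $\Gamma_1,\dots,\Gamma_l$ sum to less than one. Set
$$\rho=(K+1)^{-1/m},\qquad\varepsilon=\rho^2/4.$$
A maximal $\rho$-separated subset of $D$ containing $0$ has at least $\rho^{-m}$ points, because the balls of radius $\rho$ around its points cover $D$. So there is a set $A\subset D\setminus\{0\}$ of $K$ points with $A\cup\{0\}$ $\rho$-separated.

By Lemma 2, some $S\subset A$ is not isolated for any of the objects. This set is nonempty, and for each $i$ and each $z$ there is an $a\in S$ with
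$$z\in\Gamma_i(F_S)\iff z\in\Gamma_i(F_{S\setminus\{a\}}).\tag{7}$$

*The sequence.* Choose continuous 1-periodic functions $\theta_a:\mathbb R\to[0,1]$, for $a\in S$, with disjoint supports and each attaining the value 1. Put $F=F_S$ and
$$F^\nu=F_\emptyset+\sum_{a\in S}\theta_a(\nu x_1)\,(F_{S\setminus\{a\}}-F_\emptyset),$$
$$G_a^\nu=F_\emptyset+\theta_a(\nu x_1)\,(F_{S\setminus\{a\}}-F_\emptyset).$$
For each $x$ these are convex combinations of sections of members of $\mathcal K$, so they belong to $\mathcal K$. They satisfy $G_a^\nu\le F^\nu\le F$.

Moreover, $G_a^\nu$ lop-converges to $F_{S\setminus\{a\}}$. Condition (a′) holds because $G_a^\nu\le F_{S\setminus\{a\}}$ and the latter is continuous. For (b′), take $x^\nu\to x$ in $C$ with $\theta_a(\nu x_1^\nu)=1$.

*The objects converge.* Suppose that $\Gamma_i$ preserves order. Then
$$\Gamma_i(G_a^\nu)\subset\Gamma_i(F^\nu)\subset\Gamma_i(F).$$
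The last set is closed, by continuity along the constant sequence $F$. So it contains the outer limit of $\Gamma_i(F^\nu)$. The inner limit contains $\bigcup_{a\in S}\Gamma_i(F_{S\setminus\{a\}})$, which equals $\Gamma_i(F)$ by (7).

If $\Gamma_i$ reverses order, the inclusions are reversed. The inner limit contains $\Gamma_i(F)$. The outer limit lies in $\bigcap_{a\in S}\Gamma_i(F_{S\setminus\{a\}})$, which again equals $\Gamma_i(F)$ by (7).

*The values and solutions do not converge.* Let $p=-F-\varepsilon x_1$. Then $F+p=-\varepsilon x_1$ has value $0$, attained exactly on $\{x_1=0\}$.

For each $x$ and $\nu$, some $a\in S$ satisfies $F^\nu(x,\cdot)\le F_{S\setminus\{a\}}(x,\cdot)$. Evaluating (4) at $y=a$ gives
$$\inf_y\,(F^\nu+p)(x,y)\le-\tfrac12(1-x_1)\rho^2-\varepsilon x_1=-\varepsilon-\varepsilon(1-x_1).$$
Equality holds when $x_1=1$, where all the functions (4) coincide. This proves assertions 1 and 2.

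*The size of $\varepsilon$.* In the semialgebraic case it suffices that $K>c^2N\log^{q+4}(2Ks)$, with $c$ from (5). Put $L_0=\log(2Ns)$ and $K=\lceil\kappa NL_0^{q+4}\rceil$, where $\kappa\ge2$. Then
$$\log(2Ks)\le(q+5+\log2\kappa)\,L_0,$$
so a large $\kappa=\kappa(q,n,m)$ will do. This gives (6).

Finally, objects that characterize lop-convergence are continuous, and assertion 1 rules out lop-convergence of $F^\nu$ to $F$. □

**Corollary 1** (tame families of perturbations) *Let $(p_t)_{t\in\Theta}$, with $\Theta\subset\mathbb R^k$, be continuous functions on $C\times D$ such that $(t,x,y)\mapsto p_t(x,y)$ is definable in an o-minimal expansion of the real field. There are $F^\nu,F\in\mathcal K$ with*
$$\operatorname{val}(F^\nu+p_t)\to\operatorname{val}(F+p_t)\quad\text{for all }t\in\Theta,$$
*for which assertions 1 and 2 of Theorem 3 hold with some continuous $p$ and some $\varepsilon>0$.*

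*Proof* The object $\Gamma(F)=\{(t,r)\mid t\in\Theta,\ r\le\operatorname{val}(F+p_t)\}$ is tame. The choice of $S$ above and the proof of assertions 1 and 2 used no other property. Given $t$, apply (7) with $r=\operatorname{val}(F+p_t)$. It gives an $a\in S$ with $\operatorname{val}(F_{S\setminus\{a\}}+p_t)=r$. Hence
$$r\ge\operatorname{val}(F^\nu+p_t)\ge\operatorname{val}(G_a^\nu+p_t)\to r.\qquad\square$$

For instance, stability of the values under all polynomial perturbations of a given degree does not imply lop-convergence.

It remains to show that the exponent in (6) is exact. Consider the object that records $k$ affine minorants of one section:
$$\Lambda_k(F)=\{(x,v_1,b_1,\dots,v_k,b_k)\mid x\in C,\ \langle v_j,\cdot\rangle+b_j\le F(x,\cdot)\text{ on }D\text{ for all }j\}.$$

**Theorem 4** (the exponent is attained) *The object $\Lambda_k$ is continuous, order-preserving and semialgebraic of format $(n+k(m+1),\,m+1,\,2n+k)$. If $k\ge2^m$, $F^\nu,F\in\mathcal K$ and $\Lambda_k(F^\nu)\to\Lambda_k(F)$, then for every continuous $p$,*
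$$\limsup_\nu|\operatorname{val}(F^\nu+p)-\operatorname{val}(F+p)|\le16\,k^{-2/m}.$$

*Proof* Order is clearly preserved, and the format is obtained by quantifying over $(y,\tau)$ with $(x,y,\tau)\in\operatorname{gph}F$. For continuity, (a′) gives the outer inclusion. Condition (b′) gives the inner one, after each $b_j$ is lowered by the uniform distance between $F^\nu(x^\nu,\cdot)$ and $F(x,\cdot)$.

Suppose that $\Lambda_k(F^\nu)\to\Lambda_k(F)$. Every section has, at every point of $D$, a subgradient of norm at most one. Let $x^\nu\to x$ and $t<\limsup F^\nu(x^\nu,y)$. For infinitely many $\nu$, the function $F^\nu(x^\nu,\cdot)$ has an affine minorant with slope in $D$ and value $t$ at $y$. By the outer inclusion, a cluster point of these minorants lies below $F(x,\cdot)$, so $t\le F(x,y)$. This proves (a′), and hence $\limsup\operatorname{val}(F^\nu+p)\le\operatorname{val}(F+p)$.

For the other direction we use the net argument of [6,8]. Let $x$ be a maxinf-point of $F+p$, put $f=F(x,\cdot)$, and select subgradients $v(y)\in D$ of $f$. The points $y+v(y)$ lie in $2D$. For $\eta=8k^{-1/m}$, a maximal $\eta$-separated set of them has at most $(1+4/\eta)^m\le k$ members, say $y_j+v(y_j)$. For each $y\in D$, some $j$ then satisfies
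$$\begin{aligned}f(y)-f(y_j)-\langle v(y_j),y-y_j\rangle&\le\langle v(y)-v(y_j),y-y_j\rangle\\&\le\tfrac14|y+v(y)-y_j-v(y_j)|^2\le16\,k^{-2/m}.\end{aligned}$$
So $f$ has $k$ affine minorants, repetitions allowed, whose maximum is within $16k^{-2/m}$ of $f$. By the inner inclusion, they are limits of affine minorants of $F^\nu(x^\nu,\cdot)$ for one sequence $x^\nu\to x$. Therefore $\liminf\operatorname{val}(F^\nu+p)\ge\operatorname{val}(F+p)-16k^{-2/m}$. □

**Remark 1** (sharpness) Fix $q\ge m+1$, and consider the continuous monotone semialgebraic objects of format $(N,q,2N)$. By Theorems 3 and 4, the least error in the perturbed values that such an object can guarantee is $N^{-2/m+o(1)}$. Equivalently, accuracy $\varepsilon$ requires dimension $\varepsilon^{-m/2+o(1)}$.

Neither structural hypothesis of Theorem 3 can be dropped. The object $H$ is monotone, the object $J$ is semialgebraic, and each characterizes lop-convergence in $\mathcal K$ in dimension at most $2n+m+6$.
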